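\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amsfonts}
\def\bE{\mathbf E}
\def\bx{\mathbf x}

\title{Transverse electric scattering on continuously inhomogeneous dielectrics: optimal regularizers built from convolutions and scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularizer of Zouros and Budko reduces the domain integral operator of transverse electric scattering to the identity plus a compact operator. After discretization, however, it shortens the dense part of the spectrum only about four times. We determine how much can be gained with any regularizer composed of convolutions and scalar scalings whose symbols do not depend on the grid. The permittivity is real, continuous, and not below that of the background. The scheme is the piecewise constant Galerkin method, or the mid-point rule in the range where its symbol is invertible, and the grid is refined at a fixed wavenumber. Let $\kappa$ be the effective contrast, which for the Galerkin method is the largest relative permittivity. For every number $m$ of convolutions we find the exact least distance from the regularized matrix to the identity, modulo bounded rank, and an explicit regularizer that attains it. The end points of the resulting spectral cluster have a ratio of order $\kappa^{1/(2^{m+1}-1)}$, so one convolution gives order $\kappa^{1/3}$ in place of $\kappa/4$. Any smaller distance requires the deflation of a fixed fraction of all unknowns. If Fourier transforms are counted individually, the least number needed for a distance $\delta$ is $\log_\Phi(\ln\kappa\,\ln(1/\delta))+O(1)$, where $\Phi$ is the golden ratio, $\kappa\ge4$, and $\delta\le1/2$.
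\end{abstract}

\begin{keywords}
Domain integral equation, TE scattering, regularizer, deflation, preconditioner, lower bounds, Cauchy matrices, Fibonacci numbers
\end{keywords}

\begin{AMS}
78A45, 65F08, 15B05, 41A20, 65T50
\end{AMS}

\section{Introduction}
Scattering on inhomogeneous dielectrics is often computed from the domain integral equation (DIE) on a uniform grid, where one iteration costs a few fast Fourier transforms (FFTs). In the transverse electric (TE) case the operator is strongly singular, and the system matrix has a dense segment of eigenvalues whose length grows with the permittivity \cite{BS,ZB}. A preconditioner that is to preserve the cost of an iteration is naturally assembled from convolutions and pointwise multiplications. A few outlying eigenvalues can then be deflated, at the price of one stored vector each. The dense segment cannot be treated in this way, so it is important to know how short it can be made.

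Zouros and Budko \cite{ZB} showed that the DIE operator with the reciprocal permittivity is a regularizer: its product with the original operator is the identity plus a compact operator. Much less survives on the grid. The segment $[1,\varepsilon]$ is mapped onto $[1,(1+\varepsilon)^2/(4\varepsilon)]$, as they derived for homogeneous objects and observed for inhomogeneous ones. The symbol of the discretized operator, which differs substantially from the continuous one, was later studied by Costabel, Dauge, and Nedaiasl \cite{CDN}. Other FFT-based preconditioners use a circulant approximation with an averaged medium \cite{GPW} or, in homogenization, a convolution between two diagonal scalings \cite{Lad}. Sums of scaled convolutions have been used to approximate the inverses of Toeplitz-plus-diagonal matrices \cite{NP} and of pseudodifferential operators \cite{DY}. On the negative side, a single circulant-like preconditioner cannot in general cluster a multilevel Toeplitz matrix with a bounded number of outliers \cite{ST}. We are not aware of a result that identifies the best regularizer of a given cost.

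In this paper we find it, in the limit of fine grids, for lossless objects with a continuous permittivity $\varepsilon\ge1$ and two standard discretizations. The competitors may add and nest convolutions and scalar scalings in any way, provided their symbols do not depend on the grid. With one convolution the optimum is close to the regularizer of \cite{ZB}. One keeps the reciprocal permittivity, applies a M\"obius transformation to the discrete Green's symbol, and rescales the result. For a large effective contrast $\kappa$ this lowers the ratio of the end points of the segment from about $\kappa/4$ to about $(\kappa/16)^{1/3}$. With $m$ convolutions the exponent becomes $1/(2^{m+1}-1)$, whereas a sum of $m$ scaled convolutions cannot improve on $1/(2m+1)$. The optimum is exact for every $m$ and $\kappa$, and it is a threshold for deflation. Any larger cluster is reached with a correction of bounded rank, and any smaller one needs a rank proportional to the number of unknowns.

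A convolution costs two transforms, so this construction squares the remaining ratio's root, roughly speaking, once per pair of transforms: the denominator of the exponent grows by $\sqrt2$ per transform. We show that this is not the best use of the FFT. If intermediate vectors are kept in both the spatial and the spectral domain, the denominator can grow like the Fibonacci numbers, and it cannot grow faster. This determines the least number of transforms up to an additive constant.

Several ingredients are borrowed. The map behind our first construction is that of Wachspress's doubling recursion for ADI parameters \cite{W}; see \cite{NF} for the related composition law of Zolotarev functions. The best separable approximation of the Cauchy kernel in relative error was found by Moussa \cite{M}, after earlier work of Oseledets \cite{O}. We need a variant in which the coefficients are complex and one of the functions is prescribed, and we prove it with the Bauer--Skeel argument of componentwise perturbation theory \cite{H}. The distribution results of Section~3 belong to the theory of generalized locally Toeplitz sequences \cite{GS}, and our case $m=0$ is essentially the scaling of Eyre and Milton \cite{EM}. What we add is the realization of exponentially long separable approximations with few transforms, the matching lower bounds, and the first recursion of Section~6.

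\section{Discretized integral equation}
We consider a non-magnetic cylinder with its cross-section in $D=[0,1]^2$ and a fixed background wavenumber. The relative permittivity $\varepsilon=1+\chi$ is real and continuous, with $\chi\ge0$, $\chi\not\equiv0$, and $\chi=0$ on the boundary of $D$. The two components of the electric field satisfy \cite{ZB}
\begin{align}
\bE^{\rm in}=\left(1+\tfrac12\chi\right)\bE+{\rm p.v.}\,G*(\chi\bE)+K*(\chi\bE),
\qquad G(\bx)=\frac{I-2\Pi(\bx)}{2\pi|\bx|^2},
\end{align}
where $\Pi(\bx)=\bx\bx^T/|\bx|^2$ and the kernel $K$ has a logarithmic singularity. The Fourier transform of ${\rm p.v.}\,G$ is $\Pi-I/2$.

Divide $D$ into $N=h^{-2}$ square cells with centers $\bx_l$, indexed by pairs of integers $l$. For a scalar function $\phi$ on $D$, let $M(\phi)$ be the multiplication by its nodal values. For a $2\pi$-periodic $2\times2$ matrix function $c(\theta)$, let $T(c)$ and $C(c)$ be the block Toeplitz and block circulant matrices
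\begin{align}
\label{eq:TC}
T(c)_{ll'}=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}c(\theta)e^{i\theta\cdot(l-l')}{\rm d}\theta,
\qquad
C(c)_{ll'}=\frac1N\sum_\theta c(\theta)e^{i\theta\cdot(l-l')}.
\end{align}
The sum runs over the $N$ frequencies $\theta\in2\pi h{\mathbb Z}^2$ in one period. Note that $C(c)C(c')=C(cc')$.

Let $Z$ be a matrix depending on $h$, with its spectral norm $\|Z\|$ bounded as $h\to0$. We call $Z$ {\it compact} if for every $\eta>0$ there is a number $d$ such that, for all small $h$,
\begin{align}
\label{eq:compact}
Z=Y+L,\qquad \|Y\|\le\eta,\qquad\|L\|_F\le d,
\end{align}
where $\|\cdot\|_F$ is the Frobenius norm. At most $d^2/\eta^2$ singular values of $L$ exceed $\eta$, so one may equivalently require that $L$ have bounded rank. We call $Z$ {\it negligible} if $\|Z\|_F=o(\sqrt N)$. Compact matrices are negligible, and both classes are preserved by sums and by multiplication with bounded matrices. We write $Z\equiv Z'$ if $Z-Z'$ is compact.

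The system matrix $A$ comes either from the mid-point rule of \cite{ZB}, or from the Galerkin method with piecewise constant functions and nodal values of $\chi$. In both cases $K$, being square integrable with a logarithmic singularity, contributes a matrix of bounded Frobenius norm. The diagonal entries used in \cite{ZB} are $1+\chi/2+o(1)$. Therefore
\begin{align}
\label{eq:A}
A\equiv I+T(Q)M(\chi),
\end{align}
where the discrete Green's symbol of the two schemes is, respectively,
\begin{align}
\label{eq:Qmid}
Q(\theta)&=\tfrac12I+\sum_{l\ne0}G(l)e^{-i\theta\cdot l},\\
\label{eq:Qgal}
Q(\theta)&=\sum_{l\in{\mathbb Z}^2}\Pi(\theta+2\pi l)\prod_{k=1}^2\frac{\sin^2(\theta_k/2)}{(\theta_k/2+\pi l_k)^2}.
\end{align}
Both symbols are Hermitian and continuous outside $2\pi{\mathbb Z}^2$, and
\begin{align}
\label{eq:Qzero}
Q(\theta)-\Pi(\theta)\to0\quad\mbox{as }\theta\to0.
\end{align}
For (\ref{eq:Qmid}) the continuity and (\ref{eq:Qzero}) are contained in \cite[Proposition~2.2]{CDN}. In (\ref{eq:Qgal}) the weights are nonnegative, their sum converges uniformly to one, and those with $l\ne0$ vanish at the origin. We set $Q(0)=I/2$.

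Unlike $\Pi$, the symbol $Q$ is not a projector. It has trace one and satisfies $Q(S\theta)=SQ(\theta)S^T$ for every symmetry $S$ of the square. These symmetries fix $(\pi,\pi)$ modulo periods, so $Q(\pi,\pi)=I/2$. The two ordered eigenvalues of $Q$ are thus continuous functions on the punctured torus that meet at a point. Hence the closure of the set of their values is an interval $[q_-,q_+]$, which contains $[0,1]$ by (\ref{eq:Qzero}). Our last assumption is the uniform invertibility of $I+\chi Q$, that is,
\begin{align}
\label{eq:stable}
1+q_-\max\chi>0.
\end{align}
It is convenient to normalize the interval by putting
\begin{align}
\hat Q=\frac{Q-q_-I}{q_+-q_-},\qquad
p(\bx)=\frac{1+q_+\chi(\bx)}{1+q_-\chi(\bx)},\qquad
a(p,q)=1-q+pq,
\end{align}
so that
\begin{align}
\label{eq:normal}
I+\chi Q=(1+q_-\chi)\,a(p,\hat Q).
\end{align}
The eigenvalues of $\hat Q$ are dense in $[0,1]$, and $p$ ranges over an interval $[1,\kappa]$. We call $\kappa>1$ the {\it effective contrast}.

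For the Galerkin method $0\le Q\le I$, so (\ref{eq:stable}) always holds, $p=\varepsilon$, and $\kappa=\max\varepsilon$. For the mid-point rule the computed values are $q_\pm\approx0.5\pm0.547$ \cite{CDN}, so that $\kappa$ becomes infinite as $\max\varepsilon$ approaches about $22.2$. These numerical values are used only for illustration. The assumptions of this section are in force throughout the paper.

\section{Matrices, symbols, and cost}
We first show that circulants and scalings commute up to compact matrices. Let $c=f(Q)$, with $f$ continuous on $[q_-,q_+]$, and let $\xi$ range over a bounded subset of ${\mathbb R}^2$. Given $\eta>0$, we have
\[
\|c(\theta+h\xi)-c(\theta)\|\le\eta,\qquad\theta\in[-\pi,\pi]^2,\quad|\theta|\ge dh,
\]
if $d$ is large and $h$ is small. For $c=Q$ this follows near the origin from (\ref{eq:Qzero}) and $\nabla\Pi=O(1/|\theta|)$, and elsewhere from uniform continuity. It extends to $f(Q)$ by polynomial approximation of $f$. Only a bounded number of grid frequencies have $|\theta|<dh$. Hence $C(c(\cdot+h\xi))\equiv C(c)$, uniformly in $\xi$.

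Put $W_\xi=M(e^{i\xi\cdot\bx})$. For $\xi\in2\pi{\mathbb Z}^2$,
\begin{align}
\label{eq:shift}
W_\xi^{-1}C(c)W_\xi=C(c(\cdot+h\xi)).
\end{align}
Therefore
\begin{align}
\label{eq:commute}
C(f(Q))M(\phi)\equiv M(\phi)C(f(Q))
\end{align}
for trigonometric polynomials $\phi$. By uniform approximation, (\ref{eq:commute}) holds for all continuous periodic $\phi$, and uniformly on compact sets of such functions.

Comparing the entries in (\ref{eq:TC}) we also find
\[
T(Q)M(\chi)=\frac1{4\pi^2}\int_{[0,2\pi]^2}W_\xi\,C(Q(\cdot+h\xi))\,M(e^{-i\xi\cdot\bx}\chi)\,{\rm d}\xi.
\]
Since $\chi$ vanishes on the boundary, the functions $e^{-i\xi\cdot\bx}\chi$ form a compact set of continuous periodic functions. The integrand is therefore $\equiv M(\chi)C(Q)$, uniformly in $\xi$. For fixed $\eta$ and $d$ the matrices (\ref{eq:compact}) form a closed convex set, so we may average and obtain
\begin{align}
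\label{eq:Acirc}
A\equiv I+M(\chi)C(Q).
\end{align}

The lower bounds call for a wider class of matrices. If $\phi$ and $c$ are arbitrary complex Riemann integrable functions, the commutator of $M(\phi)$ and $C(c)$ is still negligible. Indeed, $\|M(\phi)\|_F^2/N$ and $\|C(c)\|_F^2/N$ are Riemann sums. We may thus approximate, in the mean square, first $\phi$ by a trigonometric polynomial and then $c$ by a continuous periodic function. After that the commutator tends to zero in norm by (\ref{eq:shift}).

We say that $Z$ has the {\it symbol} $z(\bx,\theta)=\sum_i\phi_i(\bx)c_i(\theta)$, a finite sum with Riemann integrable factors, if $Z-\sum_iM(\phi_i)C(c_i)$ is negligible. By (\ref{eq:TC}) the subtracted matrix depends only on the function $z$. Symbols respect sums, products, and adjoints, and $N^{-1}{\rm tr}\,Z$ tends to the mean value of ${\rm tr}\,z$. Applying this to the powers of $Z^*Z$, we see that the distribution of the singular values of $Z$ converges weakly to that of $z(\bx,\theta)$. In particular, an open set that contains a singular value of $z$ on a set of positive measure contains at least $c_0N$ singular values of $Z$, for some $c_0>0$ and all small $h$.

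If $z$ is Hermitian, the same is true of the eigenvalues $\lambda_j$ of $Z$. In that case the Schur form gives $\sum_j|{\rm Im}\,\lambda_j|^2\le\|Z-Z^*\|_F^2=o(N)$. Every limiting distribution is thus supported on the real line, where it is determined by the traces of the powers of $Z$.

For example, the product of $A$ with the regularizer of \cite{ZB} has the symbol
\begin{align}
\label{eq:ZB}
\left(I+(\varepsilon^{-1}-1)Q\right)\left(I+(\varepsilon-1)Q\right)
=I+\frac{(\varepsilon-1)^2}{\varepsilon}\,Q(I-Q).
\end{align}
With the Galerkin method its eigenvalues therefore fill the segment $[1,J(\kappa)]$, where
\[
J(y)=\frac{(1+y)^2}{4y}.
\]
This is the fourfold contraction of \cite{ZB}, now for an inhomogeneous object.

We can now describe the admissible regularizers. A {\it scaling} is a matrix $M(\phi)$ with Riemann integrable $\phi$. A {\it convolution} is any matrix with a symbol independent of $\bx$. This includes $C(c)$ for Riemann integrable $c$. It also includes $T(c)$, since $T(c)-C(c)$ has $O(\sqrt N)$ nonzero rows for a trigonometric polynomial $c$, and the general case follows by mean-square approximation. The Green's matrix at any fixed wavenumber is thus a convolution. All these functions may depend on the scatterer in an arbitrary way, but not on $h$.

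A regularizer $B$ {\it with $m$ convolutions} acts on a vector $v_0$ as
\begin{align}
\label{eq:program}
v_j=C_j\sum_{i<j}M_{ji}v_i,\quad j=1,\dots,m;\qquad Bv_0=\sum_{i=0}^mM_iv_i,
\end{align}
with convolutions $C_j$ and scalings $M_{ji}$, $M_i$. Expansion gives one term for each subset of the convolutions. Hence the symbol of $B$ has the form
\begin{align}
\label{eq:length}
b(\bx,\theta)=\phi_1(\bx)I+\sum_{i=2}^r\phi_i(\bx)c_i(\theta)
\end{align}
with $r=2^m$. A matrix with a symbol of the form (\ref{eq:length}) is said to have {\it length} $r$; zero terms are allowed.

A regularizer {\it with $n$ transforms} keeps a spatial list of vectors, initially containing $v_0$, and a spectral list, initially empty. Spatial vectors may be scaled and added. Spectral vectors may be multiplied by Riemann integrable matrix functions of $\theta$ and added. Each of the $n$ steps forms such a combination in one list and appends its forward or inverse FFT to the other. The output is a combination of the spatial list. An inverse step produces a sum of convolutions of the vectors transformed earlier, and in the lower bounds these may be any convolutions, for instance those obtained with zero padding.

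Let $n_1$ and $n_2$ be the total numbers of terms in the symbols of the two lists. Initially $(n_1,n_2)=(1,0)$, and each step adds at most one of these numbers to the other. By induction, after $n$ steps the larger is at most $F_{n+1}$ and the smaller at most $F_n$, where $F_0=0$, $F_1=1$, and $F_{k+1}=F_k+F_{k-1}$. Thus a regularizer with $n$ transforms has length $F_{n+1}$.

Finally, we say that $B$ {\it attains the radius} $\delta<1$ if
\begin{align}
BA\equiv I+Y,\qquad\|Y\|\le\delta.
\end{align}
The corresponding {\it ratio} $R=(1+\delta)/(1-\delta)$ bounds the condition number of $I+Y$. For every $\eta>0$ a correction of bounded rank then brings $BA$ within $\delta+\eta$ of the identity. Moreover, only a bounded number of eigenvalues of $BA$ satisfy $|\lambda-1|\ge\delta+2\eta$. Indeed, if there are $k$ of them, Weyl's product inequality for $BA-I$ gives $(\delta+2\eta)^k\le{\rm const}\cdot(\delta+\eta)^k$.

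\section{Folding regularizer}
By (\ref{eq:commute}) and (\ref{eq:Acirc}), continuous functions of $p$ and of $\hat Q$ may be multiplied like scalars, with a compact error. We therefore work with $p>0$ and $0\le q\le1$. For $\gamma\ge1$ define
\begin{align}
\mu_\gamma(q)=\frac{\gamma^2q}{1-q+\gamma^2q},\qquad
f_\gamma(p)=\frac{(1+\gamma)^2p}{(p+\gamma)^2},\qquad
g_\gamma(q)=\frac{(1-q-\gamma q)^2}{1-q+\gamma^2q}.
\end{align}
Then $1-g_\gamma=(1+\gamma)^2q(1-q)/(1-q+\gamma^2q)$, and
\[
a(1/p,\mu_\gamma(q))\,a(p,q)
=\frac{(1-q-\gamma q)^2+q(1-q)(p+\gamma)^2/p}{1-q+\gamma^2q}
=g_\gamma+\frac{1-g_\gamma}{f_\gamma}.
\]
In other words,
\begin{align}
\label{eq:fold}
f_\gamma(p)\,a(1/p,\mu_\gamma(q))\,a(p,q)=a(f_\gamma(p),g_\gamma(q)).
\end{align}
The second factor on the left describes a medium with the reciprocal permittivity and the Green's symbol $\mu_\gamma$. It costs one convolution, and for $\gamma=1$ and the Galerkin method it is the regularizer of \cite{ZB}. The right-hand side has the same form as the original symbol, so the step can be repeated.

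Since $f_\gamma(p)=J(\gamma)/J(p/\gamma)$, the map $f_\gamma$ fixes $1$ and folds the permittivity axis at $\gamma$. It maps each of $[\gamma/w,\gamma]$ and $[\gamma,\gamma w]$ monotonically onto $[J(\gamma)/J(w),J(\gamma)]$. The choice $\gamma=1$ places the fold at an end of $[1,\kappa]$, which explains why it gains only a constant factor. Similarly, $g_\gamma$ has degree two and takes the values $1,0,1$ at $q=0,\,1/(1+\gamma),\,1$. It maps each of the two subintervals monotonically onto $[0,1]$.

We choose the folds backwards from the desired ratio $R>1$. Let
\[
\Psi(y)=\left(\sqrt y+\sqrt{y-1}\right)^2
\]
be the inverse of $J$ on $[1,\infty)$, and put
\begin{align}
\label{eq:rec}
k_0=w_0=R,\qquad\gamma_j=\Psi(k_{j-1}),\qquad w_j=\Psi(w_{j-1}^2),\qquad k_j=\gamma_jw_j.
\end{align}
As $R$ increases from $1$ to $\infty$, so does $k_m$, continuously and strictly. We define $R_m$ and $\delta_m$ by
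\begin{align}
\label{eq:Rm}
k_m(R_m)=\kappa,\qquad\delta_m=\frac{R_m-1}{R_m+1},
\end{align}
and take $R=R_m$ from now on. Starting with $p^{(m)}=p$ and $q^{(m)}=q$, let $p^{(j-1)}=f_{\gamma_j}(p^{(j)})$ and $q^{(j-1)}=g_{\gamma_j}(q^{(j)})$, and set
\begin{align}
\label{eq:bm}
b_m(p,q)=\frac2{1+p^{(0)}}\prod_{j=1}^mp^{(j-1)}\,a\!\left(1/p^{(j)},\mu_{\gamma_j}(q^{(j)})\right).
\end{align}
Repeated use of (\ref{eq:fold}) gives
\begin{align}
\label{eq:UV}
b_m(p,q)\,a(p,q)=1-U(p)V(q),\qquad U=\frac{p^{(0)}-1}{p^{(0)}+1},\qquad V=1-2q^{(0)}.
\end{align}

To find the extrema of $U$, consider the intervals $\Delta_j=[k_j/w_j^2,k_j]$. We have $\Delta_0=[1/R,R]$. For $j\ge1$ we have $\Delta_j=[\gamma_j/w_j,\gamma_jw_j]$, and $f_{\gamma_j}$ maps both halves of $\Delta_j$ onto $\Delta_{j-1}$. We claim that there are points
\[
s_0<1<s_1<\dots<s_{2^j},
\]
the first and last being the end points of $\Delta_j$, at which $f_{\gamma_1}\circ\dots\circ f_{\gamma_j}$ equals $1/R$ for even indices and $R$ for odd ones. This is clear for $j=0$. To pass from $j-1$ to $j$, take all preimages of the previous points. The increasing branch of $f_{\gamma_j}$ fixes $1$ and gives $s_0<1<s_1<\dots<s_{2^{j-1}}=\gamma_j$. On the decreasing branch the preimage of the $i$th point receives the index $2^j-i$, which has the same parity. This proves the claim.

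Put $r=2^m$. Since $k_m=\kappa$, we conclude that $|U|\le\delta_m$ on $[1,\kappa]$, and that there are points $1=p_0<p_1<\dots<p_r=\kappa$ with
\begin{align}
\label{eq:altU}
U(p_0)=0,\qquad U(p_i)=(-1)^{i-1}\delta_m,\quad i=1,\dots,r.
\end{align}
Taking preimages under the maps $g_{\gamma_j}$ in the same way, we see that $|V|\le1$ on $[0,1]$, and that $V$ is alternately $+1$ and $-1$ at some points $0=q_0<\dots<q_r=1$.

Let $B_m$ be the product, in any order, of the $m$ matrices
\begin{align}
I+C\big(\mu_{\gamma_j}(q^{(j)})\big)\,M\big(1/p^{(j)}-1\big),
\end{align}
evaluated at $p=p(\bx)$ and $q=\hat Q(\theta)$, followed by one scaling that collects $1/(1+q_-\chi)$ and the remaining factors of (\ref{eq:bm}). The kernels are obtained from $Q$ by pointwise $2\times2$ matrix algebra. All the scalings are continuous and periodic, because $p=1$ on the boundary of $D$. From (\ref{eq:normal}), (\ref{eq:commute}), (\ref{eq:Acirc}), and (\ref{eq:UV}) we obtain
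\[
B_mA\equiv I-M(U(p))\,C(V(\hat Q)),
\]
and the last term has norm at most $\delta_m$.

It remains to estimate $R_m$. The inequality $\Psi(y)\ge y$ gives $w_j\ge w_{j-1}^2$ and $k_j\ge k_{j-1}w_j$. The inequality $\Psi(y)\le4y$, which is asymptotically exact for large $y$, gives $4w_j\le(4w_{j-1})^2$ and $4k_j\le(4k_{j-1})(4w_j)$. Thus $R^{2r-1}\le k_m\le(4R)^{2r-1}/4$, and we have proved the following.

\begin{theorem}
\label{th:upper}
Under the assumptions of Section~2, for every $m\ge0$ the regularizer $B_m$ has $m$ convolutions and attains the radius $\delta_m$ defined by {\rm(\ref{eq:rec})--(\ref{eq:Rm})}. Its ratio satisfies
\[
\tfrac14(4\kappa)^{1/(2^{m+1}-1)}\le R_m\le\kappa^{1/(2^{m+1}-1)},
\]
and the lower estimate is asymptotically exact as $\kappa\to\infty$ with $m$ fixed.
\end{theorem}

\begin{table}[t]
\caption{Largest permittivity for which the dense cluster has a given ratio, Galerkin method. The entries are rounded values of $\Psi(R)$ and $k_m(R)$.}
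\label{tab:range}
\begin{center}\footnotesize
\begin{tabular}{|c|c|c|c|c|}\hline
Ratio $R$ & Regularizer of \cite{ZB} & $B_1$ & $B_2$ & $B_3$\\ \hline\hline
1.1 & 1.86 & 4.52 & 345 & $2.6\cdot10^{6}$\\ \hline
2 & 5.83 & 81.2 & $2.5\cdot10^{5}$ & $2.4\cdot10^{12}$\\ \hline
4 & 13.9 & 863 & $5.3\cdot10^{7}$ & $2.0\cdot10^{17}$\\ \hline
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab:range} shows the size of the gain. For one convolution the recipe is simply to solve $\Psi(R)\Psi(R^2)=\kappa$ and take $\gamma=\Psi(R)$. With $\max\varepsilon=16$, a value used in \cite{ZB}, the Galerkin ratio drops from $4.52$ to $1.36$. For the mid-point rule the same permittivity gives $\kappa\approx57$. The ratio of (\ref{eq:ZB}) is then about $14.7$, while $R_1\approx1.82$ and $R_2\approx1.03$.

\section{Lower bounds and deflation}
Let $B$ be any matrix of length $r$, and let $z=b\,(I+\chi Q)$ be the symbol of $BA$. Suppose that $z$ lies almost everywhere in a compact set $\mathcal S$ of $2\times2$ matrices. Fix $p_0=1$ and arbitrary numbers $p_1,\dots,p_r\in[1,\kappa]$ and $q_0,\dots,q_r\in[0,1]$. We claim that there are unit vectors $\zeta_j$, matrices $z_{0j}=I$ and $z_{ij}\in\mathcal S$ for $i\ge1$, and numbers $\alpha_i$, not all zero, such that
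\begin{align}
\label{eq:dep}
\sum_{i=0}^r\frac{\alpha_i}{a(p_i,q_j)}\,z_{ij}\zeta_j=0,\qquad j=0,\dots,r.
\end{align}

To see this, consider tuples $(\bx_1,\dots,\bx_r,\theta_0,\dots,\theta_r)$ of points of $D$ and frequencies. For almost all of them every $z(\bx_i,\theta_j)$ belongs to $\mathcal S$. On a nonempty open set of tuples, each $p(\bx_i)$ is within $\eta$ of $p_i$ and each $\hat Q(\theta_j)$ has an eigenvalue within $\eta$ of $q_j$. Choose a tuple with both properties. By (\ref{eq:normal}) and (\ref{eq:length}), the $r+1$ functions of $\theta$
\[
I,\qquad z(\bx_i,\theta)\,a(p(\bx_i),\hat Q(\theta))^{-1},\quad i=1,\dots,r,
\]
lie in the span of $I,c_2,\dots,c_r$. They therefore satisfy a linear relation with a coefficient vector of unit length. Evaluate it at $\theta_j$ and apply it to the corresponding unit eigenvector of $\hat Q(\theta_j)$. Letting $\eta\to0$ along a subsequence gives (\ref{eq:dep}).

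Now let $r=2^m$, and suppose that $\|z-I\|\le\delta$ almost everywhere. We shall show that $\delta\ge\delta_m$. Take for $p_i$ and $q_j$ the alternation points of Section~4, and introduce the matrices of order $r+1$
\[
H_{ij}=\frac1{a(p_i,q_j)},\qquad\tilde H_{ij}=H_{ij}\,\zeta_j^*z_{ij}\zeta_j.
\]
By (\ref{eq:dep}), $\tilde H$ is singular. Its row with $i=0$ is that of $H$, and $|\tilde H_{ij}-H_{ij}|\le\delta H_{ij}$. Below, absolute values and inequalities are understood entrywise.

We need two facts about $H$. The first is that the signs of $H^{-1}$ form a checkerboard. This follows from Cauchy's formula
\[
\det\left[\frac1{a(p_i,q_j)}\right]
=\frac{\prod_{i<i'}(p_i-p_{i'})\prod_{j<j'}(q_{j'}-q_j)}{\prod_{i,j}a(p_i,q_j)},
\]
which shows that all minors of $H$ are nonzero, with a sign depending only on their order.

The second fact concerns a particular vector. Write $V=V_1/V_2$ in lowest terms. Both polynomials have degree at most $r$, and $V_2$ has no zero in $[0,1]$. By (\ref{eq:bm}) the poles of $b_m(p,\cdot)$ lie in a finite set independent of $p$. For all but finitely many $p$, the zero $1/(1-p)$ of $a(p,\cdot)$ is outside this set, and then
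\[
V_2\,b_m(p,\cdot)=\frac{V_2-U(p)V_1}{a(p,\cdot)}
\]
is a polynomial of degree at most $r-1$. Its divided difference of order $r$ vanishes:
\begin{align}
\label{eq:null}
\sum_{j=0}^rb_m(p,q_j)v_j=0,\qquad v_j=\pm\frac{V_2(q_j)}{\prod_{j'\ne j}(q_j-q_{j'})}.
\end{align}
By continuity this holds for all $p>0$. The numbers $v_j$ are nonzero and alternate in sign, and we choose the common sign so that $V(q_j)v_j=|v_j|$. Substituting (\ref{eq:UV}) in (\ref{eq:null}) gives
\begin{align}
\label{eq:Hv}
(Hv)_i=U(p_i)\,(H|v|)_i.
\end{align}
By (\ref{eq:altU}), the entry $(Hv)_0$ is zero and the other entries of $Hv$ alternate in sign. There is thus no cancellation in the product $H^{-1}(Hv)$, and $|H^{-1}|\,|Hv|=|v|$.

Take $u\ne0$ with $\tilde Hu=0$, scaled so that $\max_j|u_j|/|v_j|=1$. Then $Hu=(H-\tilde H)u$. Hence $(Hu)_0=0$, and for $i\ge1$, by (\ref{eq:Hv}),
\[
|(Hu)_i|\le\delta\,(H|v|)_i=\frac{\delta}{\delta_m}|(Hv)_i|.
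\]
It follows that $|u|\le|H^{-1}|\,|Hu|\le(\delta/\delta_m)|v|$, and so $\delta\ge\delta_m$.

Consequently, for $\delta<\delta_m$ we have $\|z-I\|>\delta$ on a set of positive measure. By Section~3, at least $c_0N$ singular values of $BA-I$ then exceed $\delta$, and so do the moduli of as many eigenvalues if $z$ is Hermitian. The Eckart--Young theorem completes the proof of the converse to Theorem~\ref{th:upper}.

\begin{theorem}
\label{th:lower}
Under the assumptions of Section~2, let $B$ have length $2^m$, as does every regularizer {\rm(\ref{eq:program})} with $m$ convolutions, and let $0\le\delta<\delta_m$. There is a $c_0>0$ such that, for all small $h$ and every matrix $L$,
\[
\|BA-I-L\|\le\delta\quad\mbox{implies}\quad{\rm rank}\,L\ge c_0N.
\]
If the symbol of $BA$ is Hermitian, then also at least $c_0N$ eigenvalues of $BA$ satisfy $|\lambda-1|>\delta$.
\end{theorem}

The deflating preconditioner of \cite{ZB} changes $BA$ by a matrix whose rank is at most the number of stored vectors. Reaching a distance below $\delta_m$ in this way therefore takes memory of order $N^2$.

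One might hope to obtain a well-conditioned product without making it close to the identity. This cannot improve the exponent. Let $B$ have any length $r$, put $\tau=\kappa^{1/(2r-1)}$ and $\Lambda=\tau/16$, and assume $\Lambda\ge1$. Suppose that the singular values of $z$ lie in $[\Lambda^{-1/2},\Lambda^{1/2}]$ almost everywhere. In (\ref{eq:dep}) take $p_i=\tau^{2i-1}$ for $i\ge1$ and $q_j=1/(1+p_j)$, so that $a(p_i,q_j)=(p_i+p_j)/(1+p_j)$. Choose $j$ maximizing $|\alpha_j|/\sqrt{p_j}$. The $j$th equation and the triangle inequality give
\begin{align}
\label{eq:dom}
1\le\sum_{i\ne j}\frac{\|z_{ij}\zeta_j\|}{\|z_{jj}\zeta_j\|}\;\frac{2\sqrt{p_ip_j}}{p_i+p_j}.
\end{align}
A term with $i,j\ge1$ is at most $2\Lambda\tau^{-|i-j|}$. If one index is zero and the other is $k$, the term is at most $2\Lambda^{1/2}\tau^{1/2-k}=\tau^{1-k}/2$. Since $\tau\ge16$, the sum is at most $8/15$ for $j=0$, and at most $1/2+4/15$ otherwise. Both contradict (\ref{eq:dom}).

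Let $\sigma_+$ and $\sigma_-$ be the essential supremum and infimum of the singular values of $z$. As $B$ may be multiplied by a constant, we have shown that $\sigma_+>\Lambda\sigma_-$ whenever $\sigma_+>0$. Choose $\sigma'_+<\sigma_+$ and $\sigma'_->\sigma_-$ with $\sigma'_+>\Lambda\sigma'_-$. At least $c_0N$ singular values of $BA$ lie above $\sigma'_+$, and at least $c_0N$ lie below $\sigma'_-$. A perturbation of smaller rank leaves one of each kind. The case $\Lambda<1$ being trivial, we arrive at the next result.

\begin{theorem}
\label{th:cond}
Under the assumptions of Section~2, let $B$ have length $r$ and a symbol that is not zero almost everywhere. There is a $c_0>0$ such that, for all small $h$ and every $L$ of rank less than $c_0N$, the condition number of $BA+L$ exceeds $\kappa^{1/(2r-1)}/16$.
\end{theorem}

A scaling plus a sum of $m$ scaled convolutions has length $m+1$. Such a preconditioner needs at least of the order of $\ln\kappa$ convolutions to keep the condition number bounded. Nesting them, as in $B_m$, reduces this number exponentially.

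\section{Number of transforms}
We now ask what it costs to attain a prescribed radius $\delta\le1/2$ when $\kappa\ge4$, and begin with convolutions. Put $\ell_i=\ln w_{m-i}$. We have $w_m\le k_m\le w_m^2$, because $\gamma_j\ge1$ and $1\in\Delta_m$. Together with (\ref{eq:rec}) this gives
\[
\tfrac12\ln\kappa\le\ell_0\le\ln\kappa,\qquad
\ell_{i+1}=\ln\cosh(\ell_i/2),\qquad\delta_m=\tanh(\ell_m/2).
\]
In one direction, $\ell_{i+1}\le\min(\ell_i/2,\ell_i^2/8)$. Thus $\ell_i\le1$ for $i=\lceil\log_2\ln\kappa\rceil$, and with $m=i+j$ we get $\delta_m\le4\cdot8^{-2^j}\le2^{-2^j}$. It suffices to take $j=\lceil\log_2\log_2(1/\delta)\rceil$.

Conversely, let $\delta_m\le\delta$, so that $\ell_m\le3\delta$. Let $i$ be the first index with $\ell_i\le4$. Each step at most halves $\ell+2\ln2$, whence $2^i\ge(\ln\kappa)/11$. Also $\ell_i\ge\ln2$, since either $i=0$ or $\ell_i>\ln\cosh2$. For $0\le\ell\le4$ we have $\ln\cosh(\ell/2)\ge\ell^2/16$. Therefore $3\delta\ge16\,((\ln2)/16)^{2^{m-i}}$, and $2^{m-i}\ge\ln(1/\delta)/\ln24$. Altogether,
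\begin{align}
\label{eq:need}
\delta_m\le\delta\quad\mbox{implies}\quad2^m\ge\tfrac1{35}\ln\kappa\,\ln(1/\delta).
\end{align}
The regularizer $B_m$ thus spends $2\log_2(\ln\kappa\,\ln(1/\delta))+O(1)$ transforms. The length bound $F_{n+1}$ leaves room for a smaller number, and we now construct a regularizer that uses this room.

For any $\kappa>1$, introduce the variables
\begin{align}
\label{eq:st}
s=\frac{4\kappa}{2p-1}-1,\qquad t=\frac{4\kappa q}{2-q}+1,\qquad
s+t=\frac{8\kappa\,a(p,q)}{(2p-1)(2-q)}.
\end{align}
Both lie in $[1,5\kappa]$ for $p\in[1,\kappa]$ and $q\in[0,1]$. Fix $n\ge3$, put $\rho=(5\kappa)^{1/F_n}$, and define on $[1,5\kappa]$ the functions $y_1(s)=5\kappa/s$, $y_2(s)=s$, and
\begin{align}
\label{eq:fib}
y_{k+1}=\frac{\omega_k}{y_k}+\frac{\omega'_k}{y_{k-1}},\qquad
\omega_k=4\rho^{F_{n-k+1}},\qquad\omega'_k=2\rho^{F_{n-k}},\qquad2\le k<n.
\end{align}
We claim that at every point, and for $2\le k<n$,
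\begin{align}
\label{eq:inv}
y_{k-1}\ge1,\qquad y_k\ge1,\qquad\mbox{and}\qquad
\left(\,y_k\le\omega_k\ \mbox{ or }\ y_{k-1}\le\omega'_k\,\right).
\end{align}
For $k=2$ this follows from $y_1y_2=\rho^{F_n}<\omega_2\omega'_2$. If (\ref{eq:inv}) holds for $k$, one of the two terms of $y_{k+1}$ is at least one. Further, if $y_k>\omega'_{k+1}=\omega_k/\omega'_k$, then both terms are at most $\omega'_k$, so $y_{k+1}\le2\omega'_k=\omega_{k+1}$. This proves the claim, and the step $k=n-1$ yields
\begin{align}
\label{eq:yn}
1\le y_n\le6\rho.
\end{align}
The symbols $\beta_k=(y_k(s)+y_k(t))/(s+t)$ satisfy $\beta_1=5\kappa/(st)$, $\beta_2=1$, and
\begin{align}
\label{eq:beta}
\beta_{k+1}=\frac{\omega'_k}{y_{k-1}(s)\,y_{k-1}(t)}\,\beta_{k-1}
+\frac{\omega_k}{y_k(s)\,y_k(t)}\,\beta_k.
\end{align}

Each step of (\ref{eq:beta}) costs a single transform. Say that a list {\it holds} $\beta$ if some pointwise combination of its vectors has the symbol $\phi(p)\psi(q)\beta$, with $\phi$ and $\psi$ positive and continuous. Here the symbol of a spectral vector is that of its inverse transform. Suppose that one list holds $\beta$ and the other holds $\beta'$. One transform can deliver $\beta'$ to the first list with any continuous factors $\phi'(p)\psi'(q)$, since the function of $q$ can be adjusted on the spectral side and the function of $p$ on the spatial side. After an addition, the first list therefore holds any prescribed combination
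\[
\phi(p)\psi(q)\beta+\phi'(p)\psi'(q)\beta',\qquad\phi,\psi>0,
\]
with continuous factors.

After the transform of the input, both lists hold $\beta_1$ and $\beta_2$. The next $n-2$ transforms produce $\beta_3,\dots,\beta_n$ in alternate lists, and we begin on the side for which $\beta_n$ ends in the spectral list. The $n$th transform returns $\beta_n$ to the spatial list with any desired factors. With $y_*=\sqrt{6\rho}$, put
\[
\tilde U=\frac{y_n(s)-y_*}{y_n(s)+y_*},\quad
\tilde V=\frac{y_n(t)-y_*}{y_n(t)+y_*},\quad
1-\tilde U\tilde V=\frac{2y_*\,(s+t)\,\beta_n}{(y_n(s)+y_*)(y_n(t)+y_*)}.
\]
By (\ref{eq:st}), the factors can be chosen so that the output has the symbol $(1-\tilde U\tilde V)/a$. After a scaling by $1/(1+q_-\chi)$ we get $BA\equiv I-M(\tilde U)C(\tilde V)$, as in Section~4. By (\ref{eq:yn}) the radius is $(y_*-1)^2/(y_*+1)^2$, and the ratio is $(y_*^2+1)/(2y_*)\le\frac32\sqrt\rho$.

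To reach a small radius, take the least $n\ge3$ with $\rho\le2$, so that $|\tilde U\tilde V|\le1/2$. The symbols $\tilde\beta_k=(1-(\tilde U\tilde V)^{F_k})/a$ obey
\[
\tilde\beta_{k+1}=\tilde\beta_{k-1}+\tilde U^{F_{k-1}}\tilde V^{F_{k-1}}\tilde\beta_k,
\]
which expresses the multiplication of errors familiar from the secant method. After the first $n$ transforms both lists hold $\tilde\beta_1=\tilde\beta_2$. By the same procedure, $k-1$ further transforms deliver $\tilde\beta_k$, and with it the radius $2^{-F_k}$. Since $F_k$ is comparable to $\Phi^k$, where $\Phi=(1+\sqrt5)/2$, the radius $\delta$ is attained with $\log_\Phi\ln\kappa+\log_\Phi\ln(1/\delta)+O(1)$ transforms.

Conversely, a regularizer with $n$ transforms has length $2^m$, where $m=\lceil\log_2F_{n+1}\rceil$. If it attains the radius $\delta$, Theorem~\ref{th:lower} and (\ref{eq:need}) give $F_{n+1}\ge\frac1{70}\ln\kappa\,\ln(1/\delta)$. Together with Theorem~\ref{th:cond} for $r=F_{n+1}$, this establishes our last result.

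\begin{theorem}
\label{th:fft}
Under the assumptions of Section~2, and among the regularizers defined in Section~3, the least numbers of convolutions and of transforms that attain the radius $\delta$ are, respectively,
\[
\log_2\big(\ln\kappa\,\ln(1/\delta)\big)+O(1)
\qquad\mbox{and}\qquad
\log_\Phi\big(\ln\kappa\,\ln(1/\delta)\big)+O(1),
\]
for $\kappa\ge4$ and $0<\delta\le1/2$, with absolute constants. The lower bounds remain valid if corrections of rank $o(N)$ are allowed.

For every $\kappa>1$ and $n\ge3$, the ratio $\frac32(5\kappa)^{1/(2F_n)}$ is attained with $n$ transforms. No regularizer with $n$ transforms and a nonzero symbol gives a condition number below $\frac1{16}\kappa^{1/(2F_{n+1}-1)}$ for small $h$, even after a correction of rank $o(N)$.
\end{theorem}

We have counted a transform of both field components as one, and have used scalar scalings. Suppose instead that scalar FFTs are counted and that the scalings may mix the components. The count of Section~3 then gives at most $F_{n+1}$ terms, each a matrix function of $\bx$ times a scalar function of $\theta$. Expanding the matrices in a basis that contains $I$ shows that the length is $4F_{n+1}$. Hence the lower bound $\log_\Phi(\ln\kappa\,\ln(1/\delta))-O(1)$ holds for these regularizers as well.

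\section{Conclusions}
The fourfold contraction found in \cite{ZB} corresponds to folding the range of the permittivity at its end point. Moving the fold inside gives a ratio of order $\kappa^{1/3}$, still with one convolution, and repeating it gives the exact optimum for every number of convolutions in the class considered. Deflation cannot pass this optimum without storing a fixed fraction of a dense matrix. When transforms are counted, a three-term recursion is asymptotically cheaper than any sequence of separate convolutions, and its golden-ratio rate is the best possible.

These results describe the dense part of the spectrum on fine grids. The rank of the remaining correction is independent of the grid, but it depends on the object, the wavenumber, the regularizer, and the tolerance. We have not estimated it, and we make no claim about running times on a given grid. Lossy and discontinuous media, discretizations whose Green's symbol is a projector, and preconditioners outside the class of Section~3, such as multigrid or scalings that oscillate on the scale of the grid, are not covered.

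\begin{thebibliography}{99}

\bibitem{BS} {\sc N.~V. Budko and A.~B. Samokhin}, {\em Spectrum of the volume integral operator of electromagnetic scattering}, SIAM J. Sci. Comput., 28 (2006), pp.~682--700.

\bibitem{CDN} {\sc M.~Costabel, M.~Dauge, and K.~Nedaiasl}, {\em Stability analysis of a simple discretization method for a class of strongly singular integral equations}, arXiv:2302.13159, 2023.

\bibitem{DY} {\sc L.~Demanet and L.~Ying}, {\em Discrete symbol calculus}, SIAM Rev., 53 (2011), pp.~71--104.

\bibitem{EM} {\sc D.~J. Eyre and G.~W. Milton}, {\em A fast numerical scheme for computing the response of composites using grid refinement}, Eur. Phys. J. Appl. Phys., 6 (1999), pp.~41--47.

\bibitem{GS} {\sc C.~Garoni and S.~Serra-Capizzano}, {\em Generalized Locally Toeplitz Sequences: Theory and Applications, Vol.~II}, Springer, Cham, 2018.

\bibitem{GPW} {\sc S.~P. Groth, A.~G. Polimeridis, and J.~K. White}, {\em Preconditioning the discrete dipole approximation}, arXiv:1903.09802, 2019.

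\bibitem{H} {\sc N.~J. Higham}, {\em Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{Lad} {\sc M.~Ladeck\'y, I.~Pultarov\'a, F.~Bignonnet, I.~J\"odicke, J.~Zeman, and L.~Pastewka}, {\em Jacobi-accelerated FFT-based solver for smooth high-contrast data}, arXiv:2508.02613, 2025.

\bibitem{M} {\sc J.~E. Moussa}, {\em Minimax separation of the Cauchy kernel}, arXiv:1909.06911, 2019.

\bibitem{NF} {\sc Y.~Nakatsukasa and R.~W. Freund}, {\em Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions}, SIAM Rev., 58 (2016), pp.~461--493.

\bibitem{NP} {\sc M.~K. Ng and J.~Pan}, {\em Approximate inverse circulant-plus-diagonal preconditioners for Toeplitz-plus-diagonal matrices}, SIAM J. Sci. Comput., 32 (2010), pp.~1442--1464.

\bibitem{O} {\sc I.~V. Oseledets}, {\em Lower bounds for separable approximations of the Hilbert kernel}, Sb. Math., 198 (2007), pp.~425--432.

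\bibitem{ST} {\sc S.~Serra Capizzano and E.~Tyrtyshnikov}, {\em Any circulant-like preconditioner for multilevel matrices is not superlinear}, SIAM J. Matrix Anal. Appl., 21 (1999), pp.~431--439.

\bibitem{W} {\sc E.~L. Wachspress}, {\em Optimum alternating-direction-implicit iteration parameters for a model problem}, J. Soc. Indust. Appl. Math., 10 (1962), pp.~339--350.

\bibitem{ZB} {\sc G.~P. Zouros and N.~V. Budko}, {\em Transverse electric scattering on inhomogeneous objects: spectrum of integral operator and preconditioning}, arXiv:1104.4263, 2011.

\end{thebibliography}
\end{document}
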